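# A Square-Root Law for Evading Convex-Inducing Classifiers with Small Shells

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who probes a classifier with a convex positive class rules out cheap evasions by collecting positive instances whose convex hull surrounds the target. For $\ell_p$ costs with $p>1$, Nelson et al. (2010) showed that such a shell may need exponentially many points in the dimension $D$. We ask how far their bounds can be improved for classifiers that have a shell of only $N$ points, in unknown positions. For every norm we give a deterministic strategy for near-optimal evasion that uses $\exp(O(\sqrt{D\log N\log D}))$ queries, at fixed accuracy and for shells of polynomially bounded extent. For every $\ell_p$ cost with $p>1$ we prove that $\exp(\Omega(\sqrt{D\log N}))$ queries are necessary, even with randomization. For positive classes symmetric about the target, the algorithm attains this lower bound up to the constant in the exponent. Shells of polynomial size therefore make evasion subexponential, but they do not make it efficient.

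**Keywords:** Query Algorithms, Evasion, Certificates, Lower Bounds, Adversarial Learning

## 1. Introduction

A detector of spam, fraud or intrusions leaks information whenever it labels an input. An attacker can use these labels to look for a cheap modification that escapes detection. An analyst can use them to show that no such modification exists. Near-optimal evasion combines the two tasks: it asks for an undetected instance that cannot be made much cheaper.

Nelson et al. (2010) studied this problem for convex-inducing classifiers. When the positive class is convex, their multi-line search queries along a fixed list of directions and infers that the convex hull of the positive queries, a *bounding shell*, is positive. For $\ell_1$ costs, $2D$ directions suffice. For $\ell_p$ costs with $p>1$, they proved that accurate evasion takes exponentially many queries. Their proofs take the positive class to be a cost ball and show that no small shell fits inside it. Even an adversary who guessed that classifier correctly would need exponentially many queries to confirm the guess.

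This leaves room for improvement, because many classifiers do have small shells. Their points may be far from the target, in directions that depend on the classifier. One could hope for a search that adapts its directions and pays little more than the size $N$ of the best shell.

We show that the optimal exponent is instead about the geometric mean of $\log N$ and the worst-case exponent $D$. At fixed accuracy, for shells of polynomially bounded extent, the optimal number of queries $Q$ satisfies

$$
\Omega\big(\sqrt{D\log N}\big)\;\le\;\log Q\;\le\;O\big(\sqrt{D\log N\log D}\big).
$$

The factor $\log D$ disappears for symmetric positive classes. We count only queries, and our algorithm may use exponential time between them.

After reviewing earlier work, we define shells in Section 2. Section 3 gives the algorithm, Section 4 gives the lower bounds, and Section 5 lists what remains open. The longer proofs are in the appendices.

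### 1.1 Related Work

Lowd and Meek (2005) introduced near-optimal evasion for linear classifiers, and Nelson et al. (2010) extended it to convex classes. Our results add to the latter in three ways.

- Our upper bound applies to every norm and adapts to the classifier. At fixed accuracy it is $e^{O(D)}$ in the worst case, and it is subexponential when a shell of polynomial size and extent exists.
- Our lower bounds hold for classifiers with small shells, where arguments that count the points of a shell cannot give a large bound.
- The upper bound is deterministic, while the lower bounds allow randomization and any constant approximation factor.

Brieden et al. (2001) studied how well polynomially many oracle calls can approximate the radii of general convex bodies in $\ell_p$ spaces. Eisenbrand et al. (2026) study containment tests in the oracle model, particularly for zonotopes. Hiding a random spike or cap on a ball is a standard device in this literature. Our lower bound hides both and balances the difficulty of finding each.

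Clarkson (1993) treats fitting a polytope between two explicitly given bodies as a covering problem, and we borrow that view. Our difficulty is that the outer body is unknown. Centerpoint queries have been used for instance-sensitive learning of convex bodies in low dimensions (Har-Peled et al., 2020). In exact learning, small certificates characterize efficient query algorithms (Hegedűs, 1995; Hellerstein et al., 1996). Those results require a certificate for every candidate function, whereas we assume one only for the true classifier.

Our main lemma resembles a fractional Helly theorem for tuples of far fewer than $D+1$ sets. Adiprasito et al. (2020) give Euclidean theorems of that type, with an error that decreases with the tuple size. Our proof combines dependent random choice with a volume estimate of the kind Blum and Kalai (1999) use for universal portfolios. A similar square root appears in the rectangle bounds for low-rank matrices of Lovett (2016) and Sudakov and Tomon (2023).

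## 2. Problem Setup

The feature space is $\mathbb R^D$ with $D\ge2$, and the adversary's target is the origin. A classifier labels a closed convex set $K$ positive and everything else negative. The adversary may query the label of any point.

### 2.1 Adversarial Cost

The cost is a known norm $\|\cdot\|$ with unit ball $B$. We choose coordinates so that

$$
\|x\|_\infty\le\|x\|\le\|x\|_1. \tag{1}
$$

For weighted $\ell_p$ costs this is a rescaling of the features. For other norms it is Auerbach's lemma. A *direction* is a vector $w$ with $\max_{x\in B}\langle w,x\rangle=1$, and $x_w$ denotes a point of $B$ attaining this maximum.

The minimal adversarial cost is

$$
\mathrm{MAC}=\inf_{x\notin K}\|x\|=\max\{C: CB\subseteq K\}.
$$

An *$\epsilon$-IMAC* is a negative instance of cost at most $(1+\epsilon)\mathrm{MAC}$. The adversary starts with a lower bound $C_0^+>0$ on the MAC and a negative instance of cost $C_0^-$. We write $L=\log_2\log_2(4C_0^-/C_0^+)$.

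### 2.2 Bounding Shells

**Definition 1.** *An $\eta$-shell at cost $C$ is a finite set $V\subseteq K$ with*

$$
\operatorname{conv}V\;\supseteq\;(1-\eta)\,(K\cap CB).
$$

*It has size $N$ if $|V|\le N$, and reach $R\ge1$ if all its points cost at most $RC$. It is exact if $\eta=0$.*

For $C\le\mathrm{MAC}$, a shell is a set of queries proving that $\mathrm{MAC}\ge(1-\eta)C$. For larger $C$, it describes the positive class inside the cost ball.

The convex hull of $N$ known attacks has an exact shell of size $N$ at every cost. A halfspace has one of size $O(D^2)$ and reach $D$, given by the vertices of its intersection with the $\ell_1$ ball of radius $DC$. Enlarging $K$ outside the cost ball preserves any shell, so a classifier with a small shell can be arbitrarily complicated.

Every classifier has an $\eta$-shell of size $(1+4/\eta)^D$ and reach $1$ at cost $2\,\mathrm{MAC}$. Indeed, passing from $K\cap 2\,\mathrm{MAC}\cdot B$ to an $(\eta\,\mathrm{MAC})$-net lowers its support function by at most an $\eta$ fraction. Here and below we use the volume bound $(1+2r/\xi)^D$ for a $\xi$-net of a subset of a ball of radius $r$.

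### 2.3 Shells vs. Tests

Shell size is a natural benchmark because no correct algorithm can beat it by much, even on a single classifier. Call a randomized algorithm a *tester* if, for every convex positive class, it accepts with probability at least $2/3$ when $\mathrm{MAC}\ge C$ and at most $1/3$ when $\mathrm{MAC}\le(1-\eta/2)C$.

**Lemma 2.** *Suppose that on some $K$ with $\mathrm{MAC}\ge C$ a tester makes at most $q$ queries, each of cost at most $RC$. Then $K$ has an $\eta$-shell at cost $C$ of reach $R$ and size $O(qD\ln(5R/\eta))$.*

**Proof.** Scale so that $C=1$ and fix an $\eta/(2R)$-net of the directions in the dual norm. For $w$ in the net, the class $K\cap\{x:\langle w,x\rangle\le1-\eta/2\}$ is accepted with probability at most $1/3$. So with probability at least $1/3$, a run on $K$ queries a positive $x$ with $\langle w,x\rangle>1-\eta/2$. By a union bound, some $O(D\ln(5R/\eta))$ runs together do this for the whole net. The support function of their positive queries is at least $1-\eta$ in every direction. ∎

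## 3. Evasion of Classes with Small Shells

Our search keeps two lists. One holds directions in which it has not yet seen a sufficiently distant positive instance. The other holds candidates for a shell point that would settle many of those directions.

Querying a candidate is wasteful, since a negative answer may eliminate only that candidate. Querying a very central point is also wasteful, since a positive answer may settle no direction. We need a query that shortens one list or the other, whatever the answer.

### 3.1 Deep Queries

The *depth* of $x$ under a distribution $\nu$ is the least $\nu$-measure of a closed halfspace containing $x$. By the centerpoint theorem (Rado, 1946), every finitely supported distribution on $\mathbb R^D$ has a point of depth at least $1/(D+1)$. Points of positive depth lie in the convex hull of the support.

**Lemma 3.** *Let $\mu$ and $\nu$ be finitely supported distributions on directions and on $RB$ respectively. Let $\theta\in[0,1]$ and $\eta\in(0,1]$. Suppose that $\langle w,v\rangle\ge\theta$ with probability at least $\beta>0$ for independent $w\sim\mu$ and $v\sim\nu$. Then for every integer $j\ge1$ there is an $x\in RB$ with*

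$$
\operatorname{depth}_\nu(x)\ge\frac{\beta^j}{2(D+1)}
\qquad\text{and}\qquad
\mu\{w:\langle w,x\rangle\ge\theta-\eta\}\ge\frac{\beta^j}{2}\Big(\frac{\eta}{2R}\Big)^{D/j}.
$$

*If $\nu$ is symmetric about the origin, the factor $(\eta/2R)^{D/j}$ can be replaced by $(\eta/2)^{D/j}/R$.*

**Proof.** Let $P\subseteq RB$ be the set of points with the required depth. It is convex, because a halfspace that meets a segment contains one of its ends. We measure volume in the affine hull of $P$.

Draw $S=(w_1,\dots,w_j)$ from $\mu^j$ and put $V_S=\{v:\langle w_i,v\rangle\ge\theta\text{ for all }i\}$. By Jensen's inequality,

$$
\mathbb E_S\,\nu(V_S)=\mathbb E_v\big[\mu\{w:\langle w,v\rangle\ge\theta\}^j\big]\ge\beta^j.
$$

Call $S$ *good* if $\nu(V_S)\ge\beta^j/2$. This happens with probability at least $\beta^j/2$. For good $S$, let $z$ be a centerpoint of $\nu$ conditioned on $V_S$. Then $z\in P\cap V_S$.

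Define

$$
P_i=\{y\in P:\langle w_l,y\rangle\ge\theta-\eta\text{ for all }l\le i\},
\qquad
r_i=\frac{\operatorname{vol}P_i}{\operatorname{vol}P_{i-1}},
$$

with $P_0=P$ and $0/0=0$. For good $S$, the set $P_j$ contains $z+\frac{\eta}{2R}(P-z)$, so $r_1\cdots r_j\ge(\eta/2R)^D$. By the inequality of arithmetic and geometric means, the average of $r_1,\dots,r_j$ is then at least $(\eta/2R)^{D/j}$. Hence some index $i$ satisfies

$$
\mathbb E\,r_i\ge\tfrac12\beta^j(\eta/2R)^{D/j}.
$$

Fix $w_1,\dots,w_{i-1}$ for which the conditional expectation of $r_i$ is at least this large. That conditional expectation is the average of $\mu\{w:\langle w,y\rangle\ge\theta-\eta\}$ over $y\in P_{i-1}$. Some point $x$ attains at least the average.

Now let $\nu$ be symmetric, so that $P=-P$. A slab $|\langle w,y\rangle|\le1$ contains at least a $1/R$ fraction of any symmetric convex subset of $RB$, since the marginal along $w$ is even, log-concave and supported on $[-R,R]$. Therefore

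$$
P'=\{y\in P:|\langle w_i,y\rangle|\le1\text{ for all }i\}
$$

has volume at least $R^{-j}\operatorname{vol}P$. For good $S$ we have $P_j\supseteq(1-\frac\eta2)z+\frac\eta2P'$. Thus $r_1\cdots r_j\ge(\eta/2)^DR^{-j}$, and we finish as before. ∎

We will take $\beta$ of order $1/N$. The two losses in the exponent are then $j\log N$ and $(D/j)\log(R/\eta)$, and balancing them produces the square root.

### 3.2 Shell Search

We first handle a single proposed cost $C$, scaled to $1$, when it is known that $\frac12B\subseteq K$. Put

$$
\theta=1-2\eta,\qquad \xi=\frac{\eta}{10},\qquad \lambda=\ln\frac{21R}{\eta},\qquad G=K\cap RB.
$$

Let $\mathcal W$ be an $(\eta/R)$-net of the directions and let $\mathcal Y\subseteq RB$ be a $\xi$-net of $RB$. Each has at most $e^{D\lambda}$ elements. Say that $y$ *reaches* $w$ if $\langle w,y\rangle\ge\theta$.

The search uses two subroutines, both justified in Appendix A.

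- **Separate**$(x)$ takes $x\in RB$ such that $(1-2\eta)x$ is negative. With $\operatorname{poly}(D,\lambda)$ queries, it returns a closed halfspace that contains $x$ and misses $G+\xi B$.
- **Hit**$(U)$ makes no queries and returns $T\subseteq U$ with $|T|\le\lceil2D\lambda N\rceil$. Whenever at most $N$ points of $\mathcal Y$ leave at least half of $U$ unreached, $T$ contains a direction that they leave unreached.

**Algorithm 1: ShellSearch$(\eta,N,R)$**

1. Set $U\gets\mathcal W$ and $Z\gets\emptyset$.
2. If $U=\emptyset$, return $Z$. Otherwise let $Y$ be the set of points of $\mathcal Y$ that reach at least $|U|/(2N)$ members of $U$.
3. If $Y=\emptyset$, query $x_w$ for all $w\in\mathrm{Hit}(U)$ and return a negative one.
4. Let $x$ be given by Lemma 3 for the uniform distributions on $U$ and $Y$, with $\beta=1/(4N)$ and $j=\big\lceil\sqrt{D\lambda/(2\ln4N)}\big\rceil$. Query $(1-2\eta)x$.
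5. If the answer is negative, set $Y\gets Y\setminus\mathrm{Separate}(x)$ and go to step 3.
6. Otherwise add $(1-2\eta)x$ to $Z$, delete from $U$ all $w$ with $\langle w,x\rangle\ge\theta-\eta$, and go to step 2.

**Theorem 4.** *Let $0<\eta\le1/10$ and $\mathrm{MAC}\ge C/2$. Suppose $K$ has an $\eta$-shell of size $N$ and reach $R$ at cost $C$. Then Algorithm 1 returns either a negative instance of cost $C$ or a set of positive queries whose hull contains $(1-6\eta)CB$. It makes at most*

$$
\operatorname{poly}(D,\lambda)\,N^2\exp\big(3\sqrt{D\lambda\ln4N}\big)
$$

*queries.*

Like the other theorems of this section, this is proved in Appendix A. Together with Lemma 2, it compares one algorithm with all testers on each individual classifier. If any tester establishes $\mathrm{MAC}\ge C$ with $q$ queries of reach $R$, the bound applies with $N=O(qD\lambda)$.

### 3.3 $\epsilon$-IMAC Search

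A search over $C$ turns Algorithm 1 into an evasion strategy. It approaches the MAC from below, since we assume nothing about shells at much larger costs.

**Theorem 5.** *Let $0<\epsilon\le1$ and let the cost be any norm. Suppose $K$ has an $(\epsilon/40)$-shell of size $N$ and reach $R$ at cost $2\,\mathrm{MAC}$. Given $N$ and $R$, a deterministic algorithm finds an $\epsilon$-IMAC with*

$$
O(DL)+\operatorname{poly}(D,\lambda)\,N^2\exp\big(3\sqrt{D\lambda\ln4N}\big)
$$

*queries, where $\lambda=\ln(1680R/\epsilon)$.*

### 3.4 The Symmetric Case

When $K=-K$, each cut can be applied together with its reflection. The second part of Lemma 3 then removes the reach from the square root.

**Theorem 6.** *If it is also known that $K=-K$, then*

$$
O(DL)+\operatorname{poly}(D,\lambda)\,RN^2\exp\big(3\sqrt{D\ln(80/\epsilon)\ln4N}\big)
$$

*queries suffice in Theorem 5.*

## 4. Lower Bounds for $\ell_p$ Costs

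We now show that the square root is necessary for every $p>1$. In this section the cost is the unweighted $\ell_p$ norm, scaled as $\|x\|=D^{1/2-1/p}\|x\|_p$. Algorithms may be randomized and must succeed with probability at least $2/3$. All hard instances are symmetric and have $C_0^+=1$ and $C_0^-\le3D$. Both theorems are proved in Appendix B.

### 4.1 Hiding a Shell

**Theorem 7.** *Fix $1<p\le\infty$ and $\alpha\ge2$. There is a $c>0$ such that the following holds for all large $D$ and all $D^3\le N\le e^{cD}$. On classifiers with an exact shell of size $N$ and reach $D$ at cost $\alpha$, each of these tasks requires $\exp(c\sqrt{D\ln N})$ queries in the worst case:*

*(a) finding a negative instance of cost at most $\alpha$, given that $\mathrm{MAC}=1$;*

*(b) deciding whether $\mathrm{MAC}=1$ or $\mathrm{MAC}\ge\alpha$.*

The hard class contains a large Euclidean ball, apart from two hidden caps that hold the cheap negative instances. The shell comes from hidden spikes that protrude from the ball. A larger ball conceals the spikes better but makes the caps easier to hit. The two effects balance at a radius of order $(D/\ln N)^{1/4}$.

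Part (b) also shows that no tester is close to the best tester on every classifier. Each hard classifier with $\mathrm{MAC}\ge\alpha$ is accepted after $N$ queries by a tester that tries its shell first and falls back on a net. Yet every tester needs $\exp(c\sqrt{D\ln N})$ queries on one of these classifiers. Otherwise we could solve (b) by stopping it at that many queries and rejecting.

**Corollary 8.** *Fix $1<p\le\infty$ and $0<\epsilon\le1$. Let $D^3\le N\le e^{cD}$ and $D\le R\le D^{O(1)}$. Let $Q$ be the deterministic or randomized query complexity of finding an $\epsilon$-IMAC under the hypothesis of Theorem 5, with $C_0^-/C_0^+\le3D$. Then*

$$
\Omega\big(\sqrt{D\ln N}\big)\le\ln Q\le O\big(\sqrt{D\ln N\ln D}\big).
$$

*On symmetric positive classes, $\ln Q=\Theta(\sqrt{D\ln N})$.*

**Proof.** Apply Theorem 7(a) with $\alpha=2$, and Theorems 5 and 6. The factors outside the exponentials are absorbed because $\ln D\le\ln N\le\sqrt{D\ln N}$. ∎

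### 4.2 Shells at the Minimal Cost

Theorem 5 assumes a shell at a cost above the MAC. By Theorem 4, a shell at the MAC itself lets us prove an almost optimal lower bound on the cost. It does not let us locate an evading instance.

**Theorem 9.** *Fix $1<p\le\infty$ and $\alpha\ge2$. On classifiers with $\mathrm{MAC}=1$ and an exact shell of size $2D$ and reach $D$ at cost $1$, finding a negative instance of cost at most $\alpha$ requires $e^{\Omega(D)}$ queries. This holds even if the shell is given to the algorithm.*

## 5. Conclusions and Future Work

Evasion under $\ell_p$ costs with $p>1$ can be hard for two reasons: every shell may be large, or a small shell may be hard to find. The earlier lower bounds measure the first effect. We have shown that the second contributes an exponent of about $\sqrt{D\log N}$, and that no norm makes it much worse.

For asymmetric classes, our exponents differ by a factor of order $\sqrt{\log(R/\epsilon)}$, and we do not know which is correct. The factor comes from Lemma 3. A version of that lemma with $\eta=0$ and no dependence on $R$ would give large all-zero submatrices in sparse nonnegative matrices of low rank, a statement of the kind conjectured by Lovett (2016). It also remains to decide whether our query bound can be attained in subexponential time.

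## References

K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

K. L. Clarkson. Algorithms for polytope covering and approximation. *WADS*, 1993.

F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

S. Har-Peled, M. Jones, and S. Rahul. Active learning a convex body in low dimensions. *ICALP*, 2020.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

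L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 1996.

S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 2016.

D. Lowd and C. Meek. Adversarial learning. *KDD*, 2005.

B. Nelson, B. I. P. Rubinstein, L. Huang, A. D. Joseph, S. J. Lee, S. Rao, and J. D. Tygar. Query strategies for evading convex-inducing classifiers. arXiv:1007.0484, 2010. Journal version: *JMLR* 13:1293–1332, 2012.

R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.

B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. arXiv preprint, 2023.

## Appendix A. Proof of Theorems for Shell Search

We use the reduction from weak separation to membership for a convex body with known inner and outer balls (Grötschel et al., 1988, Theorems 4.3.2 and 4.4.4). By (1), our norm is within a factor $\sqrt D$ of the Euclidean norm, so the reduction takes the following form.

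> Let $G$ be a convex body with $\frac12B\subseteq G\subseteq RB$, given by a membership oracle. For $x'\in RB$ and $0<\xi<1/2$, a deterministic algorithm makes $\operatorname{poly}(D,\ln(R/\xi))$ queries and either asserts correctly that $x'\in G+\xi B$, or returns a direction $a$ with $\max_{y\in G}\langle a,y\rangle\le\langle a,x'\rangle+\xi$.

**The subroutine Separate.** Apply the reduction to $x'=(1-\eta)x$. If $x'$ were in $G+\xi B\subseteq(1+2\xi)G$, then $(1-2\eta)x$ would be in $G$, because $(1-2\eta)(1+2\xi)\le1-\eta$. That point is negative, so we obtain a direction $a$ with

$$
\tfrac12\le h:=\max_{y\in G}\langle a,y\rangle\le(1-\eta)\langle a,x\rangle+\xi.
$$

In particular $\langle a,x\rangle\ge1/4$. Therefore

$$
h+\xi\le\langle a,x\rangle-\frac\eta4+\frac\eta5<\langle a,x\rangle,
$$

and the halfspace $\{y:\langle a,y\rangle\ge\langle a,x\rangle\}$ misses $G+\xi B$.

**The subroutine Hit.** There are at most $e^{D\lambda N}$ nonempty subsets of $\mathcal Y$ with at most $N$ points. A sample of $t=\lceil2D\lambda N\rceil$ independent uniform members of $U$ avoids a given half of $U$ with probability at most $2^{-t}<e^{-D\lambda N}$. So a suitable $T$ exists. It depends only on $U$ and $\mathcal Y$, and exhaustive search finds it without queries.

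**Proof of Theorem 4.** Scale so that $C=1$. Let $V\subseteq G$ be the shell. Obtain $V'\subseteq\mathcal Y$ by moving each point of $V$ to a net point within distance $\xi$. Since $V'\subseteq G+\xi B$, step 5 never deletes a point of $V'$.

Suppose step 3 finds $Y=\emptyset$. Then no point of $V'$ entered $Y$ at the latest execution of step 2. Each point of $V'$ therefore reaches fewer than $|U|/(2N)$ directions of $U$, and more than half of $U$ is unreached by $V'$. So $\mathrm{Hit}(U)$ contains an unreached $w$, and

$$
\langle w,v\rangle<\theta+\xi<1-\eta\qquad\text{for all }v\in V.
$$

Thus $(1-\eta)x_w\notin\operatorname{conv}V$. By Definition 1, $x_w$ is negative, and it has cost $1$.

Suppose instead that step 2 returns $Z\subseteq G$. Each $w\in\mathcal W$ has a $z\in Z$ with

$$
\langle w,z\rangle\ge(1-2\eta)(1-3\eta)\ge1-5\eta.
$$

Every direction is within $\eta/R$ of $\mathcal W$, so the support function of $Z$ is at least $1-6\eta$ in all directions. Hence $\operatorname{conv}Z\supseteq(1-6\eta)B$.

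It remains to count queries. Every point of $Y$ reaches at least a $1/(2N)$ fraction of $U$, so Lemma 3 applies in step 4. Put

$$
d=\frac{\beta^j}{2(D+1)},\qquad \gamma=\frac{\beta^j}{2}e^{-D\lambda/j}.
$$

Step 5 deletes at least a $d$ fraction of $Y$, so it runs $O(D\lambda/d)$ times per execution of step 2. Step 6 deletes at least a $\gamma$ fraction of $U$, so step 2 runs $O(D\lambda/\gamma)$ times. The queries in step 3 are made at most once. The total is at most

$$
\operatorname{poly}(D,\lambda)\exp\big(2j\ln4N+D\lambda/j\big).
$$

For our choice of $j$, the exponent is at most $2\ln4N+\sqrt{8D\lambda\ln4N}$. ∎

**Proof of Theorem 5.** Write $M=\mathrm{MAC}$. By (1), the minimal $\ell_1$ cost lies between $M$ and $DM$. Multi-line search along the $2D$ coordinate rays (Nelson et al., 2010) finds a negative instance within a factor $2$ of the minimal $\ell_1$ cost. It uses at most $2D$ queries per binary search step, and so $O(D(L+\log D))$ in all. This gives bounds $C^+\le M\le C^-$ with gap $g=C^-/C^+\le2D$, where $C^-$ is the cost of a known negative instance.

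Let $\eta=\epsilon/40$, so that $(1-6\eta)^{-1}\le(1+\epsilon)^{1/4}$. Let $V$ be the given shell. For $M\le C\le2M$, it is also an $\eta$-shell at cost $C$, with reach $2R$. For $C<M$, the set $(C/M)V$ is such a shell.

While $g>1+\epsilon$, run Algorithm 1 with reach $2R$ at

$$
C=\min\big\{2C^+,\sqrt{C^+C^-}\big\}.
$$

Theorem 4 applies because $C\le2M$. If a negative instance is returned, set $C^-\gets C$, which makes the gap at most $\sqrt g$. Otherwise set $C^+\gets(1-6\eta)C$. The new gap is then at most $2^{-3/4}g$ if $C$ was the first term of the minimum, and at most $g^{3/4}$ if it was the second.

After $O(\log(D/\epsilon))$ runs the gap is at most $1+\epsilon$, and the latest negative instance is an $\epsilon$-IMAC. ∎

**Proof of Theorem 6.** Modify Algorithm 1 in two places. At the end of step 2, replace $Y$ by $Y\cup(-Y)$. In step 5, delete both the returned halfspace $H$ and $-H$. Since $G+\xi B$ is symmetric, no point of $V'$ is deleted, and the proof of correctness is unchanged.

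The set $Y$ stays symmetric, and at least one point in each pair $\{y,-y\}$ reaches a $1/(2N)$ fraction of $U$. The symmetric part of Lemma 3 therefore applies with $\beta=1/(4N)$. We may take

$$
\gamma=\frac{\beta^j}{2R}\Big(\frac\eta2\Big)^{D/j},
\qquad
j=\Big\lceil\sqrt{D\ln(2/\eta)/(2\ln4N)}\Big\rceil.
$$

Counting as before, and searching over $C$ with $\eta=\epsilon/40$, gives the bound. ∎

## Appendix B. Proof of Lower Bounds

Let $B_2$ be the Euclidean unit ball and let $O=\{x:\|x\|_1\le\sqrt D\}$. For the cost of Section 4 we have $B\subseteq O$ and $\|x\|\le\sqrt D\,\|x\|_2$.

**Lemma 10.** *There is a constant $b=b(p,\alpha)\ge1$ with $\alpha B\subseteq\operatorname{conv}(O\cup bB_2)$.*

**Proof.** For $p=\infty$, take $b=\alpha$. Otherwise put $t=(2\alpha^p)^{1/(p-1)}$. Split $x\in\alpha B$ as $x'+x''$, where $x'$ holds the coordinates of magnitude above $t/\sqrt D$. Then $\|x''\|_2\le t$ and

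$$
\|x'\|_1\le\|x\|_p^p\,(t/\sqrt D)^{1-p}\le\alpha^pt^{1-p}\sqrt D=\sqrt D/2.
$$

So $x$ is the midpoint of $2x'\in O$ and $2x''\in2tB_2$. Take $b=2t$. ∎

The next fact about Gaussian polytopes is standard. We include a proof for the range we need.

**Lemma 11.** *Let $D^{3/2}/5\le n\le e^{D/4}$ and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^D$. For large $D$, with probability at least $1/2$,*

$$
\tfrac13\sqrt{\ln n}\,B_2\subseteq\operatorname{conv}\{\pm g_i\}\subseteq2\sqrt D\,B_2. \tag{2}
$$

**Proof.** By Gaussian concentration, the second inclusion fails with probability at most $ne^{-D/2}=o(1)$.

Take a $1/(2\sqrt D)$-net of the Euclidean unit sphere with at most $(1+4\sqrt D)^D$ points. For a unit vector $u$ and large $n$,

$$
\Pr\big[|\langle g_i,u\rangle|\ge\tfrac12\sqrt{\ln n}\big]\ge n^{-1/4}.
$$

The probability that some net point has no such $i$ is at most $(1+4\sqrt D)^D\exp(-n^{3/4})=o(1)$. Outside these two failure events, every unit vector $u$ satisfies

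$$
\max_i|\langle g_i,u\rangle|\ge\tfrac12\sqrt{\ln n}-1\ge\tfrac13\sqrt{\ln n}.
$$

This is the first inclusion. ∎

**Proof of Theorem 7.** Set

$$
c=\frac1{144b^2},\qquad n=\Big\lfloor\frac{\sqrt N}{4}\Big\rfloor,\qquad \sigma=\frac{3b}{\sqrt{\ln n}},\qquad \rho^2=\sigma\sqrt D.
$$

For large $D$, Lemma 11 applies, $\ln n\ge\frac14\ln N$, $\sigma\le1$ and $b\le\rho\le\sqrt D$.

Draw $g_1,\dots,g_n$ as in Lemma 11. Independently draw $w$ uniformly from $\{\pm D^{-1/2}\}^D$, and put $S_w=\{x:|\langle w,x\rangle|\le1\}$. Define

$$
K_0=\operatorname{conv}(O\cup\rho B_2),\qquad
K_1=\operatorname{conv}\big(K_0\cup\{\pm\sigma g_i\}\big),\qquad
K_2=K_1\cap S_w.
$$

The set $K_0$ is not random and serves only as a reference. The hard classifiers are $K_1$ and $K_2$, conditioned on (2).

*The classifiers satisfy the hypotheses.* Lemma 10 gives $\alpha B\subseteq K_0$, so $K_1$ has $\mathrm{MAC}\ge\alpha$. We have $B\subseteq O\subseteq S_w$ and $\|w\|=\langle w,w\rangle=1$, so $K_2$ has $\mathrm{MAC}=1$. Both sets lie in $2\sqrt D\,B_2$, so all their points cost at most $2D$. The fixed point $(3\sqrt D,0,\dots,0)$, of cost at most $3D$, is the initial negative instance.

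The polytope $F=\operatorname{conv}(O\cup\{\pm\sigma g_i\})$ has $m\le2D+2n\le\sqrt N$ vertices. It contains $bB_2$ by (2), and hence contains $\alpha B$. Its vertices are an exact shell for $K_1$ at cost $\alpha$. Likewise, the vertices of $F\cap S_w$ are an exact shell for $K_2$. Each of these is a vertex of $F$ or a point where an edge of $F$ crosses one of the two boundary hyperplanes of $S_w$. There are at most $m+2\binom m2=m^2\le N$ of them. Both shells have reach $2D/\alpha\le D$.

*A fixed point is almost always labeled as it is by $K_0$.* We estimate probabilities before conditioning on (2).

If $x\in K_0$, then $x\in K_1$. Write $x$ as a convex combination of a point of $O\subseteq S_w$ and a point $y\in\rho B_2$. Then $x\notin K_2$ requires $|\langle w,y\rangle|>1$. By Hoeffding's inequality, this has probability at most

$$
2\exp\Big(-\frac{D}{2\rho^2}\Big). \tag{3}
$$

If $x\notin K_0$, choose a Euclidean unit vector $u$ with $\langle u,x\rangle>\max_{y\in K_0}\langle u,y\rangle\ge\rho$. Then $x\in K_1$ requires $\sigma|\langle g_i,u\rangle|>\rho$ for some $i$, and so does $x\in K_2$. This has probability at most

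$$
2n\exp\Big(-\frac{\rho^2}{2\sigma^2}\Big). \tag{4}
$$

By the choice of $\rho$,

$$
\frac{D}{2\rho^2}=\frac{\rho^2}{2\sigma^2}=\frac{\sqrt{D\ln n}}{6b}.
$$

Since $\ln n\le cD$, this quantity is at least $2\ln n$. Both (3) and (4) are therefore at most

$$
\delta=2\exp\Big(-\frac{\sqrt{D\ln N}}{24b}\Big).
$$

After conditioning on (2), the probability that $K_1$ or $K_2$ labels a fixed point differently from $K_0$ is at most $2\delta$.

*Adaptive queries.* Consider an algorithm making at most $q<\exp(c\sqrt{D\ln N})$ queries, and fix its random choices. Run it against $K_0$, counting any output instance as one more query. This determines at most $q+1$ points that do not depend on $w$ or the $g_i$.

With probability at least $1-2(q+1)\delta=1-o(1)$, all three sets label these points alike. In that event the runs against $K_1$ and $K_2$ coincide with the run against $K_0$.

For (a), an output of cost at most $\alpha$ lies in $K_0$, so in that event it is positive for $K_2$. The success probability is $o(1)$. For (b), in that event the algorithm gives the same answer on $K_1$ and $K_2$. Its success probability on their equal mixture is at most $1/2+o(1)$. Averaging over the algorithm's random choices proves both parts. ∎

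**Proof of Theorem 9.** Use the same construction with $\rho=b$ and no Gaussian points. That is, take

$$
K_0=\operatorname{conv}(O\cup bB_2),\qquad K_2=K_0\cap S_w.
$$

As before, $K_2$ has $\mathrm{MAC}=1$. Since $B\subseteq O\subseteq K_2$, the $2D$ vertices of $O$ form an exact shell of reach $D$ at cost $1$, and this shell does not depend on $w$.

By (3), the two sets label a fixed point differently with probability at most $2e^{-D/(2b^2)}$. Every instance of cost at most $\alpha$ lies in $K_0$. Comparing with the run against $K_0$, an algorithm with $q$ queries therefore succeeds with probability at most $2(q+1)e^{-D/(2b^2)}$. ∎
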